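# Learning to Act with an Ensemble of $T$ Trees Can Be as Hard as Learning with Their Overlay

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of $T$ regression trees with $L$ leaves each has only $TL$ parameters, although the overlay of the trees can have $L^T$ cells. Tree-based reinforcement-learning algorithms rely on this economy. We ask whether it extends to the amount of data needed for control, assuming that the trees are known and that their average represents the optimal action-value function exactly. In the worst case it does not. For every fixed $T\ge2$, large $L$ and $\varepsilon\le 1/24$, we construct two-action problems in which finding an $\varepsilon$-optimal policy takes $L^{T-o(1)}/\varepsilon^2$ sample transitions, even with a simulator, provided that the effective horizon is at least $8T^2\log_2L$. Treating each cell of the overlay as a separate state matches this bound, up to $L^{o(1)}$, logarithms and a polynomial in the horizon. The exponent $T$ is therefore exact. It follows that a linear optimal action-value function does not guarantee polynomial sample complexity even with two actions. The construction combines Behrend's sphere argument with a game that lets the agent recover the value of a wrong guess without learning anything from it.

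## 1 Introduction

Ensembles of regression trees have been a standard choice for value-based reinforcement learning since Ernst, Geurts, and Wehenkel (2005) combined them with fitted Q-iteration. Much of their appeal is that they are small. With $T$ trees of $L$ leaves each one stores $TL$ numbers, yet one can tell apart up to $L^T$ regions of the state space. Barreto (2014) turned this into an on-line method, tree-based stochastic factorization (TBSF), which summarizes all past transitions in a model with one state per leaf.

One would like the amount of *data* to be governed by the number of leaves as well. In regression it is. In control, the question remains even in the most favorable setting, where the trees are given and the optimal action-value function is exactly an average of them. Without assumptions on the dynamics, the available guarantee treats every cell of the overlay as a separate state, at a cost of order $L^T$ (Dong, Van Roy, and Zhou 2019).

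We show that this exponent cannot be lowered. For each fixed $T\ge 2$ and $\varepsilon\le1/24$, and for effective horizons of at least $8T^2\log_2L$, every algorithm needs $L^{T-o(1)}/\varepsilon^2$ transitions on some problem of this kind. Two actions suffice. The bound holds even if the learner knows the transition probabilities and can sample any state-action pair. In particular, no variant of TBSF, and no other method, can turn exact representability alone into a guarantee polynomial in the size of the ensemble and the horizon.

We describe the hard problems, prove the lower bound, and derive its consequences for linear and additive value functions.

## 2 Reinforcement Learning

We consider Markov decision processes (MDPs) with a finite state space $S$, a finite action set $A$, random rewards in $[-1,1]$, a discount factor $\gamma\in[0,1)$ and a start state $s_0$. The *effective horizon* is $1/(1-\gamma)$. The optimal action-value function $Q^*$ is the unique solution of

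$$Q^*(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q^*(s',a'),$$

where $r$ is the mean reward. We write $V^*(s)=\max_aQ^*(s,a)$.

A learner with a *simulator* may sample a reward and a next state at any pair $(s,a)$. An *on-line* learner must follow trajectories, which it may restart at $s_0$. A simulator can reproduce on-line access.

After at most $n$ transitions the learner returns a policy $\pi$, which maps the time and the current state to a distribution over actions. The learner is *$\varepsilon$-accurate* on an MDP if $E[V^*(s_0)-V^\pi(s_0)]\le\varepsilon$.

Throughout, $I\{\cdot\}$ is the indicator function and $[K]=\{1,\dots,K\}$.

## 3 Ensembles of Trees

A tree partitions $S$ into leaves. Let $\ell_t^a(s)$ be the leaf containing $s$ in the $t$-th tree of action $a$. An ensemble represents functions of the form

$$Q(s,a)=\frac1T\sum_{t=1}^T\mu^a_t\big(\ell^a_t(s)\big).\tag{1}$$

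We make two assumptions.

(i) Each action has $T$ trees with at most $L$ leaves each. Their structure is fixed and known.

(ii) $Q^*$ has the form (1), with unknown leaf values in $[-1,1]$.

Assumption (i) fixes the structure as in the analysis of TBSF. Assumption (ii) removes approximation error. Nothing is assumed about the dynamics.

The *overlay* is the common refinement of the $T$ trees. Since $Q^*(\cdot,a)$ is constant on its cells, the results of Dong, Van Roy, and Zhou (2019) on aggregated states apply with $|A|L^T$ cells.

Expression (1) is also linear in $|A|TL$ features. Linearity gives polynomial guarantees when the system is deterministic (Wen and Van Roy 2017) or when the transitions and rewards are themselves linear (Jin et al. 2020). Golowich, Moitra, and Rohatgi (2024) treat an unknown decision tree that determines the dynamics.

Linearity of $Q^*$ alone is not enough. Weisz, Amortila, and Szepesvári (2021) proved an exponential lower bound, and Wang, Wang, and Kakade (2021) proved one for on-line learning with a constant gap. Both use exponentially many actions. Weisz, Szepesvári, and György (2022) reduced this to a number of actions that grows polynomially with the dimension and horizon. The constant-action lower bounds of Kane et al. (2022) concern computation rather than data.

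From these works we borrow the plan of hiding a parameter, making the agent guess it repeatedly, and shrinking the stakes after each round. Their hypotheses are kept well separated from one another. We cannot afford this. A subset of $[L]^T$ whose elements differ in more than half of their coordinates has at most $L^{\lceil T/2\rceil}$ elements. To reach the exponent $T$ we must allow hypotheses that share all but one of their leaves.

## 4 A Family of Hard MDPs

Fix $T\ge2$. Constants hidden by $O(\cdot)$ depend only on $T$. Let $D$ be a large integer, and set

$$K=4T^{T+3}(4T)^T,\qquad \rho=1-\frac1{4T}.$$

The MDPs will proceed in rounds. A round starts from a statement about a hidden parameter $\theta$, worth 1 if true and 0 if false. It ends with another such statement. We show that the first statement can be paid for with only $\rho<1$ units of later statements, which leaves room for discounting. The parameter affects the rewards only when the agent guesses all of it at once.

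### The Hidden Parameter

Consider tuples $\theta=(\theta_1,\dots,\theta_T)$ with $\theta_t\in\{0,\dots,2^D-1\}^D$. Their Gram matrices $(\langle\theta_s,\theta_t\rangle)_{s,t}$ take at most $(D4^D)^{T^2}$ values. Let $\Gamma$ be a most frequent value, and let $\Theta$ be the set of tuples with Gram matrix $\Gamma$. Then

$$|\Theta|\ge 2^{TD^2-O(D)}.\tag{2}$$

For $w\in\mathbb Z^T$ put $\theta_w=\sum_tw_t\theta_t$. On $\Theta$ we have $\langle\theta_v,\theta_w\rangle=v^\top\Gamma w$.

Let $v(\lambda)=(1,\lambda,\dots,\lambda^{T-1})$ for $\lambda\in[K]$. Any $T$ of these vectors are linearly independent. Split them into $K/T$ *blocks* of size $T$. For a block $(v_1,\dots,v_T)$, an index $i<T$ and $\lambda\in[K]$, put

$$h_{i,\lambda}=\sum_{t\le i}\lambda^{t-1}v_t .$$

Let $\mathcal W$ consist of the unit vectors, the $v(\lambda)$, and the $h_{i,\lambda}$ of all blocks. This set depends only on $T$. Hence there is $b=D+O(1)$ such that every $\theta_w$ with $w\in\mathcal W$ lies in $\{0,\dots,2^b-1\}^D$. We call the elements of this last set *words*.

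A *test* is a pair $\tau=(w,u)$ with $w\in\mathcal W$ and $u$ a word. Its value is

$$e_\tau(\theta)=I\{\theta_w=u\}.$$

We also use a null test $\bot$, of value 0. A pair $(w,u)$ in which $u$ is not a word stands for $\bot$.

The *profile* of a word $u$ is

$$x(u)=(\langle u,\theta_1\rangle,\dots,\langle u,\theta_T\rangle).$$

It depends on $\theta$, takes only $O(D)$ bits to write, and satisfies $\langle u,\theta_w\rangle=w\cdot x(u)$. If $\|u\|^2=w^\top\Gamma w$, then

$$w\cdot(x(u)-\Gamma w)=-\tfrac12\|u-\theta_w\|^2,\qquad\text{and so}\qquad e_{(w,u)}=I\{x(u)=\Gamma w\}.\tag{3}$$

Thus a short profile decides the equality of two long words. This use of a sphere is due to Behrend (1946). It also underlies the graphs of Ruzsa and Szemerédi (1978).

### Nodes and Prices

A round is an acyclic game made of *nodes* with two actions. Each node $\nu$ has prescribed action values $W(\nu,a)$, which are functions of $\theta$, and a value $V(\nu)=\max_aW(\nu,a)$. A round may stop with value 0, or it may *exit* at a test $\tau$, in which case we set $V(\tau)=e_\tau$.

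A function $F:\Theta\to\mathbb R$ is *payable at price $p$* if

$$F=\sum_jp_jV(\nu_j)-c\quad\text{on }\Theta,\qquad p_j\ge0,\quad \sum_jp_j\le p,\quad c\ge0.\tag{4}$$

Here the $\nu_j$ are tests or previously defined nodes, and $\nu_j$, $p_j$, $c$ do not depend on $\theta$. Prices add under sums and scale under multiplication by nonnegative constants. Subtracting a nonnegative constant is free.

If $F$ is payable at price 1, then (4) defines an action of value $F$. The action gives reward $-c$, moves to $\nu_j$ with probability $p_j$, and stops otherwise. It reveals nothing about $\theta$.

Every node will be a tuple of $T$ *registers* $(R_1,\dots,R_T)$. A register holds at most $D$ entries of $b$ bits and $O(D)$ further bits. These bits include the register's index, the type of the node, and any counters. We require

$$W(\nu,a)=\frac1T\sum_{t=1}^T\psi(R_t,a,\theta),\qquad |\psi|\le3,\tag{5}$$

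for one function $\psi$. A node that fits in a single register and has $|W|\le3$ satisfies (5) once that register is repeated $T$ times. All action values below lie in $[-1,4/3]$.

**Lemma 1.** *For a word $u$, a vector $w\in\mathcal W$ and an integer $y$ of $O(D)$ bits, the function $I\{\langle u,\theta_w\rangle=y\}$ is payable at price 1.*

*Proof.* The agent announces a word $z$, one bit per move. When $i$ entries are complete, the *reading register* holds:

- $w$, $y$ and the bits announced so far;
- the unused entries $u_{i+1},\dots,u_D$;
- the partial sum $\Sigma=\sum_{j\le i}u_jz_j$.

Each entry of $u$ is discarded when the corresponding entry of $z$ is complete, so this fits in one register. Its value is

$$f=I\Big\{\text{the announced bits agree with }\theta_w,\ \text{ and }\ \Sigma+\sum_{j>i}u_j(\theta_w)_j=y\Big\}.$$

Initially $f=I\{\langle u,\theta_w\rangle=y\}$. Before each move, $f$ is the larger of its two possible values after the move. After $bD$ moves, $f=e_\tau$, where $\tau=(w,z)$ if $\Sigma=y$ and $\tau=\bot$ otherwise.

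Let $W$ be the value of $f$ after the move, and exit at $\tau$ after the last move. ∎

The next two lemmas involve functions of profiles. Only $O(1)$ different functions will be needed in the whole construction, so each can be named with $O(1)$ bits.

**Lemma 2.** *If $g$ takes values in $[0,1]$, then $g(x(u))$ is payable at price $T$.*

*Proof.* The agent announces a vector $\hat x$ in $O(D)$ moves. Prescribe for the last move the value

$$\frac{g(\hat x)-\#\{s:\hat x_s\ne x_s(u)\}}T=\frac1T\sum_{s=1}^TI\{\langle u,\theta_s\rangle=\hat x_s\}-\Big(1-\frac{g(\hat x)}T\Big).$$

This is payable at price 1 by Lemma 1. Earlier moves are deterministic, with zero reward, and have the value of the node they lead to. A wrong coordinate costs at least as much as it can gain, so the first node has value $g(x(u))/T$. Each node consists of $u$, the name of $g$ and a prefix of $\hat x$, and fits in one register. ∎

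**Lemma 3.** *Let $m\le T$. For $t\le m$, let $y_t$ be a function of $x(u_t)$ taking at most $Y$ values as $\theta$ ranges over $\Theta$. If $|G|\le M$, then $G(y_1,\dots,y_m)$ is payable at price $2MT^2Y^T$.*

*Proof.* First let $g_t$ be a $\{0,1\}$-valued function of $x(u_t)$, for each $t\le m$. Form a node whose $t$-th register holds $u_t$, $m$ and the name of $g_t$, with the remaining registers blank. One action has value 0. The other has value

$$\frac{\sum_{t\le m}g_t-(m-1)}{mT},$$

which is payable at price 1 by Lemma 2. The node satisfies (5), and its value is $\prod_tg_t/(mT)$. Hence $\prod_tg_t$ is payable at price $T^2$.

Now write

$$G(y_1,\dots,y_m)=\sum_{\bar y}\big(G(\bar y)+M\big)\prod_{t\le m}I\{y_t=\bar y_t\}-M,$$

where the sum has at most $Y^T$ terms. ∎

### Saving on a Wrong Guess

For two tests $\tau,\tau'$ define a *pair node*, whose two actions exit at $\tau$ and at $\tau'$. Its value is $\max(e_\tau,e_{\tau'})$. It satisfies (5) if we store $\tau$ in $\lceil T/2\rceil$ registers and $\tau'$ in the others.

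A sum of $T$ tests is payable at price $T$. The next lemma shows that it is strictly cheaper if we need not pay in full when all the tests are true.

**Lemma 4.** *Let $(v_1,\dots,v_T)$ be a block. Let each $\tau_t$ be $(v_t,u_t)$ or $\bot$, and write $e_t=e_{\tau_t}$. Then $\sum_te_t-\prod_te_t$ is payable at price $T-\frac12$.*

*Proof.* Suppose first that some test is null, or that $\langle u_s,u_t\rangle\ne v_s^\top\Gamma v_t$ for some $s,t$, possibly equal. Then there are two distinct indices whose tests are never true together. Their sum equals their maximum, and $\prod_te_t=0$. One pair node and $T-2$ exits give the price $T-1$.

From now on assume $\langle u_s,u_t\rangle=v_s^\top\Gamma v_t$ for all $s,t$. Put $P_i=\prod_{t\le i}e_t$. Since $P_i+e_{i+1}=\max(P_i,e_{i+1})+P_{i+1}$,

$$\sum_{t=1}^Te_t-P_T=\sum_{i=1}^{T-1}\max(P_i,e_{i+1}).\tag{6}$$

We replace each conjunction $P_i$ by a single randomly chosen test, and then cancel the resulting error exactly.

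*The replacement.* Fix $i<T$. For $\lambda\in[K]$ let $\sigma_\lambda=(h_{i,\lambda},\ \sum_{t\le i}\lambda^{t-1}u_t)$. For $t\le i$ let

$$S_t=\{\lambda\in[K]:\ h_{i,\lambda}\cdot(x(u_t)-\Gamma v_t)=0\}.$$

If $e_t=1$, then $S_t=[K]$ by (3). If $e_t=0$, the condition defining $S_t$ is a polynomial equation in $\lambda$ of degree at most $T-2$. By (3), the coefficient of $\lambda^{t-1}$ is nonzero. Thus $|S_t|\le T-2$.

We claim that

$$e_{\sigma_\lambda}=I\Big\{\lambda\in\bigcap_{t\le i}S_t\Big\}.\tag{7}$$

Write $\sigma_\lambda=(h,u)$. Our assumption gives $\langle u_t,u\rangle=v_t^\top\Gamma h$ and $\|u\|^2=h^\top\Gamma h=\|\theta_h\|^2$. If $\theta_h=u$, the first identity says that $\lambda\in S_t$ for every $t\le i$. Conversely, suppose $\lambda$ lies in all these sets. Summing their equations with weights $\lambda^{t-1}$ gives $\langle u,\theta_h\rangle=h^\top\Gamma h$, and hence $u=\theta_h$. This proves (7).

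It follows that

$$\frac1K\sum_{\lambda=1}^K\max(e_{\sigma_\lambda},e_{i+1})=\max(P_i,e_{i+1})+\frac{\Delta_i}K,\qquad \Delta_i=(1-e_{i+1})(1-P_i)\Big|\bigcap_{t\le i}S_t\Big|.\tag{8}$$

The left side is an average of pair nodes, so it is payable at price 1.

*The cancellation.* We show that $-\Delta_i$ has a price that does not grow with $K$. We use a random-sign sketch in the style of Alon, Matias, and Szegedy (1999).

For nonempty $J\subseteq[i]$, draw signs $\xi_{t,\lambda}$ for $t\in J$ and $\lambda\in[K]$. They are independent across $\lambda$, and for each $\lambda$ they are uniform subject to $\prod_{t\in J}\xi_{t,\lambda}=1$. For fixed $\lambda$, the product over a nonempty proper subset of $J$ has mean zero. Therefore $E\prod_{t\in J}\xi_{t,\lambda_t}$ equals 1 if all the $\lambda_t$ coincide and 0 otherwise. This gives

$$\Big|\bigcap_{t\in J}S_t\Big|=E\prod_{t\in J}\ \sum_{\lambda\in S_t}\xi_{t,\lambda}.\tag{9}$$

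For $t\le i+1$ define

$$y_t=\begin{cases}*&\text{if }e_t=1,\\ \sum_{\lambda\in S_t}\xi_{t,\lambda}&\text{if }e_t=0\text{ and }t\in J,\\ 0&\text{otherwise.}\end{cases}$$

By (3), $y_t$ is a function of $x(u_t)$. It takes at most $2T$ values on $\Theta$. The function is specified by the block, $i$, $t$, $J$ and $\xi$, so there are $O(1)$ possibilities.

Let $G_{J,\xi}=\prod_{t\in J}y_t$ if $\{t\le i+1:y_t\neq *\}=J\cup\{i+1\}$, and let $G_{J,\xi}=0$ otherwise. Then $|G_{J,\xi}|\le T^T$. Since $S_t=[K]$ whenever $e_t=1$, (9) gives

$$\Delta_i=\sum_JE\,G_{J,\xi}.$$

By Lemma 3, $-G_{J,\xi}$ is payable at price $2T^{T+2}(2T)^T$. Average over $\xi$ and sum over the fewer than $T2^T$ pairs $(i,J)$. This shows that $-\sum_i\Delta_i/K$ is payable at price $2T^{T+3}(4T)^T/K=1/2$. Together with (6) and (8), the total price is $T-1+\frac12$. ∎

### Closing the Round

A *guessing node* consists of $T$ reading registers from the proof of Lemma 1, one for each vector of a block. The agent completes them in turn, one bit per move. If $f_1,\dots,f_T$ are the values of the registers after action $a$, we set

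$$W(\nu,a)=\frac{f_1+\dots+f_T}{T-1/2}.$$

This satisfies (5), since each register records whose turn it is. A move changes only one register. Hence $V(\nu)$ is given by the same expression, evaluated before the move.

All moves but the last are deterministic and have zero reward. After the last move the registers hold tests $\tau_1,\dots,\tau_T$, and

$$W=\frac{\sum_te_t-\prod_te_t}{T-1/2}+\frac{\prod_te_t}{T-1/2}.\tag{10}$$

The first term is payable at price 1 by Lemma 4. We give the second term as an immediate reward, called the *bonus*. This is the only place where a reward depends on $\theta$.

**Lemma 5.** *Using guessing nodes, every $e_\tau$ is payable at price $\rho$.*

*Proof.* Let $\tau=(w,u)$. If $\|u\|^2\ne w^\top\Gamma w$, then $e_\tau=0$ and there is nothing to prove. Otherwise put

$$d_\lambda=I\{\langle u,\theta_{v(\lambda)}\rangle=w^\top\Gamma v(\lambda)\}=I\{v(\lambda)\cdot(x(u)-\Gamma w)=0\}.$$

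If $x(u)=\Gamma w$, all the $d_\lambda$ equal 1. If not, at most $T-1$ of them do. By (3),

$$e_\tau=\frac1K\sum_{\lambda=1}^Kd_\lambda-\frac TK\,g(x(u))$$

for a function $g$ with values in $[0,1]$ that depends only on $w$.

The sum of the $d_\lambda$ over one block is $T-\frac12$ times the value of a guessing node with no bits announced. There are $K/T$ blocks, so the first term is payable at price $1-1/(2T)$.

The second term equals $\frac TK(1-g)-\frac TK$. By Lemma 2 it is payable at price $T^2/K\le1/(4T)$. ∎

For each non-null test $\tau$ we now add a *root node*, in which both actions have value $e_\tau/\rho\le 8/7$. This value is payable at price 1 by Lemma 5, and the node fits in one register.

A path from a root makes one move, then at most $TbD$ guessing moves, then at most $bD+O(D)$ further moves. For large $D$ it therefore has at most $\Lambda=2TD^2$ moves.

### The MDP

Suppose $\gamma^\Lambda\ge\rho$. A state is either an absorbing state with zero reward or a pair $(\nu,k)$, where $\nu$ is a node and $k$ counts the moves made in the current round. We copy $k$ into every register.

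The start state $s_0$ is a guessing node with $k=0$, no bits announced, and $u=0$, $y=0$ in all registers. We keep only the states reachable from $s_0$ or from a root with $k=0$.

In state $(\nu,k)$ an action behaves as in the round, with the following conventions.

- Its reward is multiplied by $\gamma^{-k}$.
- A move to a node $\nu'$ leads to $(\nu',k+1)$.
- An exit at $\tau\neq\bot$ leads to the root of $\tau$, with $k=0$, with probability $\rho\gamma^{-(k+1)}\le1$. Otherwise it leads to the absorbing state.
- Stopping, or exiting at $\bot$, leads to the absorbing state.

Call this MDP $M_\theta$. Let $M_0$ be the same MDP with all bonuses removed.

## 5 Theoretical Analysis

We first record the properties of the construction. The proofs for this section are in the appendix.

**Proposition 1.** *Let $D$ be large and $\gamma^\Lambda\ge\rho$. The MDPs $M_\theta$, $\theta\in\Theta$, and $M_0$ have the same states and transitions, and deterministic rewards in $[-4,4]$. Moreover:*

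*(a) In $M_\theta$, the function $Q^*$ has the form (1), where the $t$-th tree partitions the states by their $t$-th register. Each tree has at most $2^{D^2+O(D)}$ leaves, the leaf values lie in $[-4,4]$, and $V^*(s_0)=T/(T-\frac12)$.*

*(b) The rewards of $M_0$ are nonpositive. Those of $M_\theta$ exceed them by a bonus in $[0,1]$. Each state-action pair has a nonzero bonus for at most one $\theta$.*

*(c) If $B_\theta(\pi)$ is the expected discounted sum of bonuses of a policy $\pi$ in $M_\theta$, started at $s_0$, then $\sum_\theta B_\theta(\pi)\le6$.*

By part (a) the ensemble describes the optimal values perfectly. By part (b), each sample is nevertheless informative about at most one hypothesis. This gives our main result.

**Theorem 1.** *For every $T\ge2$ there are constants $c_T$ and $L_T$ with the following property. Let*

$$L\ge L_T,\qquad 0<\varepsilon\le\frac1{24},\qquad \frac1{1-\gamma}\ge8T^2\log_2L.$$

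*There is a family of two-action MDPs on a common state space $S\subseteq[L]^T$, with common transition probabilities, that satisfies Assumptions (i) and (ii). The $t$-th tree depends only on the $t$-th coordinate, and the leaf values lie in $[-12\varepsilon,12\varepsilon]$. Any learner that is $\varepsilon$-accurate on the whole family needs at least*

$$\frac{L^T}{\varepsilon^2}\,2^{-c_T\sqrt{\log_2L}}$$

*transitions, even if it has a simulator and knows the transition probabilities.*

The trees in the theorem are ordinary axis-aligned trees, and they have the same structure for both actions. The matching upper bound follows directly from the work of Dong, Van Roy, and Zhou (2019).

**Proposition 2.** *Under Assumptions (i) and (ii), for $\varepsilon\in(0,1)$, some on-line learner is $\varepsilon$-accurate after*

$$\frac{|A|L^T}{\varepsilon^2}\cdot\mathrm{poly}\Big(\frac1{1-\gamma},\ \log\frac{|A|L^T}{\varepsilon}\Big)$$

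*transitions.*

Fix $T\ge2$ and $\varepsilon\le1/24$, take two actions, and let the effective horizon lie between $8T^2\log_2L$ and $L^{o(1)}$. Then the worst-case number of transitions is $L^{T+o(1)}$ as $L\to\infty$, both on-line and with a simulator. In this regime, knowing that $Q^*$ is an average of the trees gives the same exponent as knowing only that it is constant on their overlay.

Since (1) is linear in the leaf values, the theorem also applies to general linear approximation.

**Corollary 1.** *Consider two-action MDPs with $Q^*(s,a)=\langle\phi(s,a),\beta\rangle$, where the features $\phi(s,a)\in\mathbb R^d$ are known, $\|\phi(s,a)\|_2\le1$ and $\|\beta\|_2\le\sqrt d$. No learner with a simulator is $1/24$-accurate on all of them using a number of transitions polynomial in $d$ and $1/(1-\gamma)$.*

The published lower bounds on data discussed in Section 3 all require a growing number of actions.

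Our last consequence concerns additive models. In regression, an additive function of $T$ variables can be estimated at the one-dimensional rate (Stone 1985). In control, additivity need not improve the exponent at all.

**Corollary 2.** *Fix $T\ge2$, let $\varepsilon\to0$, and let $1/(1-\gamma)=8T^2\log_2(1/\varepsilon)$. Consider two-action MDPs on known finite subsets of $[0,1]^T$ for which each $Q^*(\cdot,a)$ is 1-Lipschitz in the maximum norm. The worst-case number of transitions needed for $\varepsilon$-accuracy is $\varepsilon^{-(T+2)+o(1)}$. This remains true if each $Q^*(\cdot,a)$ is also known to be a sum of $T$ univariate Lipschitz functions.*

## 6 Conclusion

We determined the worst-case exponent of reinforcement learning with a fixed number of known trees. With two actions and a horizon logarithmic in $L$, an ensemble that represents $Q^*$ exactly can require essentially as much data as its overlay. Methods such as TBSF keep a model whose size is the total number of leaves. Any guarantee that their data requirements are of comparable size must rest on something beyond representability, such as a property of the dynamics.

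The result is asymptotic. Its constants grow very quickly with $T$, and the hard MDPs are deliberately contrived. We have not determined the exponent for horizons well below $\log L$. We also do not know whether the loss $2^{-c_T\sqrt{\log_2 L}}$, which comes from the sphere construction, is necessary.

## Appendix: Proofs

**Proof of Proposition 1.** Note that $\gamma^{-k}\le1/\rho\le8/7$. All node values lie in $[-1,4/3]$, so every constant $c$ used to define an action through (4) is at most $8/3$. A bonus is at most $(8/7)(2/3)<1$. The rewards therefore lie in $[-4,4]$. The transitions were defined without reference to $\theta$.

(a) Put $Q((\nu,k),a)=\gamma^{-k}W(\nu,a)$, and $Q=0$ at the absorbing state. After discounting, a move to a node $\nu'$ is worth

$$\gamma\cdot\gamma^{-(k+1)}V(\nu')=\gamma^{-k}V(\nu').$$

An exit at $\tau$ is worth

$$\gamma\cdot\rho\gamma^{-(k+1)}\cdot e_\tau/\rho=\gamma^{-k}e_\tau .$$

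By (4) and (10), $Q$ satisfies the Bellman equation, and so $Q=Q^*$.

By (5), $Q^*$ has the form (1), with leaf values at most $24/7$ in absolute value. The absorbing state receives its own leaf in each tree. A register has $bD+O(D)=D^2+O(D)$ bits, which bounds the number of leaves. At $s_0$ all registers have value 1.

(b) Every reward other than a bonus is nonpositive by (4). A bonus requires $\theta_{v_t}=u_t$ for all $T$ vectors of a block. These vectors are linearly independent, so the equations determine $\theta$.

(c) Under a fixed policy, the law of the states and actions does not depend on $\theta$. Let $t_j$ be the time at which round $j=0,1,\dots$ starts, with $t_j=\infty$ if it never does. An exit after $k+1$ moves starts a new round with probability at most $\rho\gamma^{-(k+1)}$. Hence $E\gamma^{t_j}\le\rho^j$.

A round contains at most one move that can pay a bonus. It pays it for at most one $\theta$, with discounted value $\gamma^{t_j}/(T-\frac12)$. Therefore

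$$\sum_\theta B_\theta(\pi)\le\frac{1}{(1-\rho)(T-\frac12)}=\frac{4T}{T-\frac12}<6.\qquad∎$$

**Proof of Theorem 1.** Choose $C=C(T)>0$ such that the trees of Proposition 1 have at most $2^{D^2+CD}$ leaves. Take the largest $D$ with $D^2+CD\le\log_2L$. Then $D^2\ge\log_2L-O(\sqrt{\log_2L})$, and (2) gives

$$|\Theta|\ge L^T2^{-O(\sqrt{\log_2L})}.$$

For large $L$ we have $|\Theta|\ge24$. Also $\Lambda\le2T\log_2L$, so $\gamma^\Lambda\ge1-\Lambda(1-\gamma)\ge\rho$. Numbering the possible contents of each register embeds the states in $[L]^T$.

Put $\eta=3\varepsilon\le1/8$. In each $M_\theta$ and in $M_0$, replace every reward $r$ by a random sign with mean $\eta r\in[-\frac12,\frac12]$. This multiplies all values by $\eta$. The resulting $M_\theta$ satisfy Assumptions (i) and (ii), with leaf values in $[-12\varepsilon,12\varepsilon]$.

Suppose a learner uses $n\le|\Theta|/(16\eta^2)$ transitions. Let $\mathbb P_\theta$ and $\mathbb P_0$ be the laws of its interaction and output in these MDPs. Let $N_\theta$ count its samples at pairs with a nonzero bonus for $\theta$. By Proposition 1(b), $\sum_\theta N_\theta\le n$.

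For random signs with means $p,q\in[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most $(p-q)^2/(1-q^2)$. The chain rule then gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\tfrac43\eta^2E_0N_\theta .$$

By the inequalities of Pinsker and Jensen,

$$\frac1{|\Theta|}\sum_\theta\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le\sqrt{\frac{2\eta^2n}{3|\Theta|}}<\frac14 .$$

Measure values in units of $\eta$, and put $\bar V=T/(T-\frac12)>1$. For the output policy $\pi$, let $X_\theta$ be the positive part of its value at $s_0$ in $M_\theta$. Proposition 1(a) and (b) give $0\le X_\theta\le\min\{\bar V,B_\theta(\pi)\}$. Using Proposition 1(c),

$$\frac1{|\Theta|}\sum_\theta E_\theta X_\theta\le\frac1{|\Theta|}E_0\sum_\theta B_\theta(\pi)+\frac{\bar V}4\le\frac14+\frac{\bar V}4 .$$

For some $\theta$, the expected loss is therefore at least $\eta(\frac34\bar V-\frac14)\ge\eta/2>\varepsilon$. An $\varepsilon$-accurate learner must use more than $|\Theta|/(144\varepsilon^2)$ transitions. ∎

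**Proof of Proposition 2.** We use Theorem 1 of Dong, Van Roy, and Zhou (2019). Consider an $H$-stage problem with a fixed start state and rewards in $[0,1]$. Suppose that at each stage the state-action pairs are partitioned into $M$ known cells, on each of which the optimal action value varies by at most $\zeta$, also known. With probability $1-\delta$, their algorithm has regret

$$O\Big(\sqrt{H^5Mk\log(3Hk/\delta)}+H^2M+\zeta Hk\Big)$$

over $k$ episodes. They note that bounded random rewards are allowed.

Truncate our MDP after $H$ steps, and replace the reward $r$ at stage $h$ by $\gamma^{h-1}(r+1)/2$. Up to a constant depending on $h$, the optimal action value at stage $h$ is within $\gamma^H/(1-\gamma)$ of $\gamma^{h-1}Q^*/2$. The overlay thus gives $M\le|A|L^T$ and $\zeta=2\gamma^H/(1-\gamma)$.

Choose $H=O\big(\frac1{1-\gamma}\log\frac2{\varepsilon(1-\gamma)}\big)$ so that $\zeta H$ is a small multiple of $\varepsilon$. Take $\delta$ to be a small multiple of $\varepsilon/H$, and take $k$ of order $H^5M/\varepsilon^2$ times a logarithmic factor. Return one of the $k$ executed policies uniformly at random, continued arbitrarily after time $H$. Its expected loss is at most $\varepsilon$, and $Hk$ transitions were used. ∎

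**Proof of Corollary 1.** Use one feature for each triple of action, tree and leaf, equal to $1/T$ when active and 0 otherwise. Then $d\le2TL$ and both norm bounds hold. Suppose a learner used $O((d/(1-\gamma))^k)$ transitions for some fixed integer $k\geq1$. Apply Theorem 1 with $T=k+1$, $\varepsilon=1/24$ and $1/(1-\gamma)=8T^2\log_2L$. The learner would use $L^{k+o(1)}$ transitions, whereas $L^{k+1-o(1)}$ are needed. ∎

**Proof of Corollary 2.** Apply Theorem 1 with $L=\lfloor1/(24\varepsilon)\rfloor$, and divide all coordinates by $L$. Distinct coordinate values are at least $1/L$ apart, and leaf values differ by at most $24\varepsilon\le1/L$. So $Q^*(\cdot,a)$ is an average of $T$ univariate 1-Lipschitz functions. The lower bound is $L^{T-o(1)}/\varepsilon^2=\varepsilon^{-(T+2)+o(1)}$.

For the upper bound, repeat the proof of Proposition 2 with a grid whose side is a small multiple of $\varepsilon/H$ in place of the overlay. Then $M=O((H/\varepsilon)^T)$, and $H$ is polylogarithmic in $1/\varepsilon$. ∎
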